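\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\feas}{\Phi_{\mathrm{feas}}}
\newcommand{\obj}{\Phi_{\mathrm{obj}}}
\newcommand{\solu}{\Phi_{\mathrm{solu}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Match}{\mathrm{Match}}
\newcommand{\Assign}{\mathrm{Assign}}
\newcommand{\wt}{\mathrm{wt}}

\title{On the Separation Power Needed to Represent Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph neural networks (GNNs) are a standard model in learning to optimize. Chen, Liu, Wang, Lu and Yin justified their use on linear programs (LPs) by showing that the Weisfeiler--Lehman (WL) test determines feasibility, the optimal value and an optimal solution. This paper proves a converse. We measure an architecture by the patterns whose homomorphisms it counts. A minor-closed family of patterns either contains all forests, and is then at least as strong as the WL test, or it cannot tell bipartite graphs with a perfect matching of size $N$ from graphs whose maximum matching has size $O(N^{1-\delta})$. We also find how complex the patterns must be. Approximating a $0/1$ covering LP of size $N$ within a factor $1+\epsilon$ takes pathwidth $1/\epsilon$, up to factors polylogarithmic in $N$, for all $\epsilon$ down to a fixed inverse power of $N$. The trees counted by an ordinary GNN attain this bound. Hence tensors of any fixed order, spectral features and exact linear solves each save at most a polylogarithmic factor in the number of layers.
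\end{abstract}

\maketitle

\section{Introduction}

In \emph{learning to optimize}, a neural network reads an optimization instance and predicts something useful about it. For linear programs (LPs), the usual input is a bipartite graph of constraints and variables. Chen, Liu, Wang, Lu and Yin \cite{chen} proved that two LPs which the Weisfeiler--Lehman (WL) test does not distinguish have the same feasibility, optimal value and minimum-norm optimal solution. They deduced that message-passing graph neural networks (GNNs) can represent LPs.

Their theorem gives a sufficient condition on an architecture. Many models in use do not satisfy it, because they have only a few nonlinear layers and rely instead on long walks, spectral filters or higher-order tensors. Such models can see much that the WL test misses. On the other hand, LP characteristics ignore much that the WL test sees, such as repeated constraints. This leads to the question:
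\begin{equation}\label{eq:p0}\tag{P0}
\textit{Can a model represent LPs without having the power of the WL test?}
\end{equation}

\paragraph{\textbf{Matching and covering LPs}} A negative answer is strongest on simple LPs, and all our examples have $0/1$ matrices. For a bipartite graph with biadjacency matrix $B$, let
\[
\Match(B):\qquad \min\ -\sum_e x_e\quad\text{s.t.}\quad \sum_{e\ni v}x_e\le 1\ \text{ for every vertex } v,\quad x\ge0,
\]
and let $\Assign(B)$ be the same LP with equality constraints. The first has optimal value $-\nu(B)$, where $\nu$ is the size of a maximum matching. The second is feasible exactly when there is a perfect matching. For a nonnegative matrix $A$, let
\[
\Cov(A):\qquad \min\ \one^\top x\quad\text{s.t.}\quad Ax\ge\one,\quad x\ge0 .
\]

\paragraph{\textbf{Architectures and pattern counts}} Architectures are commonly compared through the graphs, called \emph{patterns}, whose homomorphisms into the input they can count \cite{zhang}. The WL test corresponds to forests, and its higher-dimensional versions to graphs of bounded treewidth \cite{dvorak,dgr}. Walk counts correspond to paths, and caterpillar GNNs lie between paths and trees \cite{cerny}. Minor-closed families are the natural ones here: they give exactly the homomorphism equivalences that are preserved when both graphs are complemented \cite{seppelt}. We therefore make \eqref{eq:p0} specific:
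\begin{equation}\label{eq:p1}\tag{P1}
\begin{aligned}
&\textit{Which families of patterns determine the characteristics of LPs,}\\
&\textit{and how complex must the patterns be for a given accuracy?}
\end{aligned}
\end{equation}

\paragraph{\textbf{Related works and contributions}} The invariance of LPs under color refinement goes back to \cite{gkms}, and \cite{afkv} treats fractional packing parameters. Work after \cite{chen} showed that GNNs can simulate interior-point and first-order methods \cite{qcm,pdhg}. These are sufficiency results. Paths, graphs of bounded degree and graphs of bounded pathwidth are known not to capture the WL test \cite{dgr,grs,roberson,thesis}. Those separations leave open whether a natural LP is affected, and by how much.

The closest lower bounds concern other models. Kuhn, Moscibroda and Wattenhofer \cite{kmw} show that local algorithms on graphs of degree $\Delta$ need $\Omega(\log\Delta/\log\log\Delta)$ rounds for a constant approximation. Diakonikolas and Kornowski \cite{dk} solve $m\times n$ packing and covering LPs within $1+\epsilon$ using $O(\log n\log(mn/\epsilon)/\epsilon)$ matrix--vector products, and prove that deterministic algorithms need $\Omega(\log(1/\epsilon)/\epsilon)$ of them. Neither lower bound restricts a model that can multiply or invert matrices. Ours do, but they rely on permutation symmetry and do not cover random vertex identifiers. The contributions are as follows.
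\begin{itemize}[leftmargin=*]
\item (Necessity of the WL test). A minor-closed family determines the characteristics of LPs if and only if it contains all forests. Every other minor-closed family misjudges maximum bipartite matching by a polynomial factor.
\item (Complexity of the patterns). For covering LPs of size $N$ and $N^{-c}\le\epsilon\le1$, the pathwidth needed for a $(1+\epsilon)$-approximation is $1/\epsilon$ up to polylogarithmic factors. The hard instances have size polynomial in $1/\epsilon$.
\item (Consequences for architectures). The same lower bound holds for the depth of GNNs of any fixed order. It also holds for the number of nonlinear layers in networks that have unlimited linear algebra between those layers.
\end{itemize}

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} states the results. Section~\ref{sec:sketch} describes the constructions and credits the ideas they use. Section~\ref{sec:concl} lists what remains open. Complete proofs are in the appendices.

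\section{Preliminaries}\label{sec:prelim}

Throughout, $\log$ has base $2$, and $\one_C$ is the indicator vector of a set $C$.

\subsection{LP-graphs and the WL test}
We use the encoding of \cite{chen}. An instance $I$ is a problem $\min c^\top x$ subject to $Ax\circ b$ and $l\le x\le u$, where $\circ\in\{\le,=,\ge\}^m$. Its \emph{LP-graph} has a vertex with feature $(b_i,\circ_i)$ for each constraint, a vertex with feature $(c_j,l_j,u_j)$ for each variable, and the weight matrix
\[
M=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
\]
We write $h_v$ for the feature of a vertex $v$. The maps $\feas$, $\obj$ and $\solu$ return the feasibility, the optimal value and the optimal solution of smallest $\ell_2$-norm.

On the disjoint union of two LP-graphs, the WL test produces partitions $\Pi_0,\Pi_1,\dots$. The partition $\Pi_0$ groups vertices by feature. Two vertices share a class of $\Pi_{t+1}$ if they share a class of $\Pi_t$ and have equal entries in $M\one_C$ for every $C\in\Pi_t$. The instances are \emph{WL-indistinguishable} if every class of every $\Pi_t$ has equally many vertices in both.

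\begin{theorem}[{\cite[Theorem 4.1]{chen}}]\label{thm:chen}
WL-indistinguishable instances have the same $\feas$ and $\obj$. If the optimal value is finite, they have the same $\solu$ up to a permutation.
\end{theorem}

\subsection{Pattern counts}
A \emph{pattern} is a finite simple graph $P$. Given real functions $\varphi=(\varphi_f)_{f\in V(P)}$ on the feature space, put
\[
\hom(P,\varphi;I)=\sum_{\pi}\ \prod_{f\in V(P)}\varphi_f(h_{\pi(f)})\prod_{fg\in E(P)}M_{\pi(f)\pi(g)},
\]
where $\pi$ ranges over all maps from $V(P)$ to the vertices of the LP-graph. For a family $\calP$, write $I\equiv_\calP\hat I$ if these numbers agree for all $P\in\calP$ and all $\varphi$.

A \emph{path decomposition} of $P$ is a sequence of vertex sets, called bags, such that each edge lies in a bag and each vertex lies in a nonempty run of consecutive bags. The \emph{pathwidth} of $P$ is less than $k$ if there is a decomposition with bags of size at most $k$. We write $\equiv_k$ for the equivalence given by all such patterns. Their size is unrestricted.

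For $0/1$ matrices, $A\equiv_k\hat A$ means $\Cov(A)\equiv_k\Cov(\hat A)$. Equivalently, whenever the vertices of a pattern of pathwidth less than $k$ are declared to be rows or columns, the two bipartite graphs receive equally many homomorphisms that respect the declaration.

\subsection{Revisiting question (\ref{eq:p1})}
The first half of \eqref{eq:p1} asks for which $\calP$ the hypothesis of Theorem~\ref{thm:chen} can be replaced by $I\equiv_\calP\hat I$. The second half asks how large $k$ must be before $I\equiv_k\hat I$ forces the optimal values to be close. We will apply the answer to two kinds of networks.

\paragraph{\textbf{Higher-order GNNs}} A GNN has \emph{order $p$ and depth $r$} if its output is determined by $r$ rounds of the $p$-dimensional (folklore) WL test. Its width is arbitrary.

\paragraph{\textbf{Matrix networks}} The state of a \emph{matrix network} is a finite list of square matrices indexed by the vertices. The initial list consists of $M$, the all-ones matrix and diagonal matrices $\mathrm{diag}(\varphi(h_v))$. A layer has two stages.
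\begin{enumerate}[leftmargin=*]
\item It forms any finite number of linear combinations, products, transposes and spectral functions $\psi(Y)$ of symmetric matrices $Y$, for arbitrary $\psi:\bR\to\bR$.
\item It applies arbitrary functions entrywise to tuples of the resulting matrices.
\end{enumerate}
The output is any function of the entry sums of the final matrices. The first stage includes pseudo-inverses, heat kernels and eigenprojections. In particular, one layer can solve the linear system of an interior-point step. The model is a neural version of walk refinement \cite{lps}.

\section{Main Results}\label{sec:main}

The first theorem answers the first half of \eqref{eq:p1} for minor-closed families.

\begin{theorem}\label{thm:dichotomy}
For a minor-closed family $\calP$, the following are equivalent.
\begin{itemize}[leftmargin=9mm]
\item[(i)] $\calP$ contains all forests.
\item[(ii)] Any two instances with $I\equiv_\calP\hat I$ are WL-indistinguishable.
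\item[(iii)] The conclusions of Theorem~\ref{thm:chen} hold whenever $I\equiv_\calP\hat I$.
\item[(iv)] If $\Assign(B)\equiv_\calP\Assign(\hat B)$, then both are feasible or both are infeasible.
\item[(v)] There is a function $\alpha(N)=N^{o(1)}$ such that $\nu(B)\le\alpha(N)\,\nu(\hat B)$ for all $B,\hat B\in\{0,1\}^{N\times N}$ with $\Match(B)\equiv_\calP\Match(\hat B)$.
\end{itemize}
\end{theorem}

Thus a minor-closed family that gives even a very rough estimate of maximum matchings determines the value of every LP exactly. The theorem rests on the following examples, which need no closure assumption.

\begin{theorem}\label{thm:matching}
Let $k\ge1$, $n=\frac94(81^k-1)$ and $\delta=1/(2n^2\ln n)$. For every $N=n^t$ with $t\ge1$, there are $B,\hat B\in\{0,1\}^{N\times N}$ with
\[
B\equiv_{2k}\hat B,\qquad \Match(B)\equiv_k\Match(\hat B),\qquad \Assign(B)\equiv_k\Assign(\hat B),
\]
such that $\nu(B)=N$ and $\nu(\hat B)\le\min\{N-1,\ 2N^{1-\delta}\}$.
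\end{theorem}

Here the size is exponential in $k$, and $\delta$ is exponentially small. For covering LPs, both dependences can be made polynomial.

\begin{theorem}\label{thm:covering}
There is an absolute constant $C$ with the following property. For all $k\ge2$ and $N\ge k^C$, there are $0/1$ matrices $A\equiv_k\hat A$, with at most $N$ rows, at most $N$ columns and no zero row, such that
\[
\obj(\Cov(\hat A))\ \ge\ N^{1/(Ck\log^2k)}\ \obj(\Cov(A)).
\]
\end{theorem}

The next theorem shows that this is close to the largest possible gap. Its rate is of the same order as that of the algorithm in \cite{dk}, up to the dependence on $\epsilon$ inside a logarithm. We include a short direct proof because we need the statement for pattern counts.

\begin{theorem}\label{thm:upper}
For $N\ge2$ and $0<\epsilon\le1$, there is an $L=O(\log^2N/\epsilon)$ with the following property. Let $A$ and $\hat A$ be nonnegative matrices with at most $N$ rows, at most $N$ columns and no zero row. If $\Cov(A)$ and $\Cov(\hat A)$ have the same counts for all trees of depth at most $L$, then their optimal values are within a factor $1+\epsilon$.
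\end{theorem}

These trees have pathwidth at most $L$, and they are the patterns seen by $L$ rounds of ordinary message passing. The two theorems together answer the second half of \eqref{eq:p1}.

\begin{corollary}\label{cor:rate}
Let $\kappa(N,\epsilon)$ be the least $k$ for which $\equiv_k$ determines, within a factor $1+\epsilon$, the optimal value of feasible $0/1$ covering LPs with at most $N$ rows and at most $N$ columns. There is a constant $c>0$ such that, for large $N$ and $N^{-c}\le\epsilon\le1$,
\[
\Omega\!\left(\frac{\log N}{\epsilon\,\log^2(\epsilon^{-1}\log N)}\right)\ \le\ \kappa(N,\epsilon)\ \le\ O\!\left(\frac{\log^2N}{\epsilon}\right).
\]
\end{corollary}

Finally, we translate the lower bounds into statements about networks.

\begin{corollary}\label{cor:networks}
Put $k=p+r$ for a GNN of order $p$ and depth $r$, and $k=2r+2$ for a matrix network with $r$ layers. The network has equal outputs on any two $\equiv_k$-equivalent LPs with $0/1$ matrices. In particular:
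\begin{itemize}[leftmargin=9mm]
\item[(i)] If it approximates all the LPs of Corollary~\ref{cor:rate} from above within a factor $1+\epsilon$, then $k\ge\kappa(N,\epsilon)$.
\item[(ii)] If $k$ stays bounded as $N$ grows, it cannot approximate $\nu(B)$ from $\Match(B)$ within a factor $N^{o(1)}$.
\end{itemize}
\end{corollary}

\section{Sketch of Proof}\label{sec:sketch}

Both families of examples start from two linear systems over a finite field, one homogeneous and one unsolvable. We show that patterns of small pathwidth cannot tell the systems apart, and then build an LP that can.

\paragraph{\textbf{Hiding a contradiction}} The framework is that of Cai, F\"urer and Immerman \cite{cfi}, used for homomorphism counts as in \cite{roberson}. The consistency notion is a form of the pebble-relation game \cite{dalmau,ms}.

\begin{definition}\label{def:system}
A \emph{linear system} over a finite field $\bF$ consists of a loopless multigraph $X$, a finite-dimensional space $U$, and a linear form $\ell_{v,e}$ on $U$ for each node $v$ and edge $e\ni v$. Each node also has a subspace $\Lambda_v^0\subset U$ and a translate $\Lambda_v^1$ of it, whose elements are called \emph{labels}.

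A labeling $s$ of a node set $S$ is \emph{valid} if $s(v)\in\Lambda^1_v$ for all $v\in S$, and $\ell_{u,e}(s(u))=\ell_{v,e}(s(v))$ for each edge $e=uv$ inside $S$. The system is \emph{$k$-consistent} if every finite sequence $S_1,S_2,\dots$ of sets of at most $k$ nodes has valid labelings $s_1,s_2,\dots$ such that $s_t$ and $s_{t+1}$ agree on $S_t\cap S_{t+1}$.
\end{definition}

\begin{definition}\label{def:gadget}
A \emph{gadget pair} over a linear system consists of two $0/1$ matrices $A^0,A^1$ whose rows and columns are divided into the same list of blocks. In $A^\sigma$, a block is a single element, or a copy of $\Lambda_v^\sigma$ attached to a node $v$, or a copy of $\bF$ attached to an edge $e$. The entry between $p$ in a block of $v$ and $a$ in a block of $e\ni v$ depends only on the two blocks and on $\ell_{v,e}(p)-a$. Every other entry depends only on the two blocks. These rules do not depend on $\sigma$.
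\end{definition}

\begin{theorem}\label{thm:transfer}
Every gadget pair over a $k$-consistent system satisfies $A^0\equiv_kA^1$.
\end{theorem}

\paragraph{\textbf{Matching LPs}} In the \emph{tree system} of height $h\ge1$, the graph $X$ is the complete ternary tree of height $h$, and $U=\bF_2^3$. The \emph{output} of a label $p$ is $p_1+p_2+p_3$. On the edge from a node to its $i$-th child, the form of the parent is $p_i$ and the form of the child is its output. Leaves have only the zero label. At the root, $\Lambda^\sigma$ consists of the labels with output $\sigma$. All other nodes have every label.

\begin{theorem}\label{thm:tree}
The tree system of height $h$ is $h$-consistent.
\end{theorem}

We match labels to values of edges, taking $3^d$ copies of everything at depth $d$. The zero labels below the root use up exactly the zero values. The root has a zero label only when $\sigma=0$, and that label is then left without a partner. The growing multiplicities give all other labels enough room.

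For example, when $h=1$, nine copies of leaf labels occupy the nine zero values. The root labels $100,010,001,111$ can all be matched to values $1$, but the label $000$ cannot.

Tensor powers then turn one unmatched vertex into a polynomial loss. This amplification is known from the study of independent sets in graph powers \cite{bnr,al}.

\paragraph{\textbf{Covering LPs}} Two changes remove the exponential losses. First, labels become polynomials of low degree, so that a nonzero label is nonzero on almost all its edges. This is the idea behind the sum-check protocol and its use in games \cite{lfkn,fk}. Second, the tree is replaced by a random layered graph of polynomial size.

Fix $k\ge2$ and put
\begin{equation}\label{eq:params}
\begin{gathered}
K=8k,\qquad \rho=\lceil\log_7K\rceil,\qquad \tau=2\rho+2,\qquad R=(k+2)\tau+1,\\
q=56R,\qquad \omega=3(2R+1)q^2(2K)^4 .
\end{gathered}
\end{equation}
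In the \emph{layered system}, $X$ has layers $-R,\dots,R$ of $\omega$ nodes each. Consecutive layers are joined by $q$ perfect matchings, and parallel edges are allowed. We call $X$ \emph{sparse} if every set of $s\le2K$ nodes spans at most $2s$ edges. Layers other than $\pm R$, and their nodes, are \emph{inner}.

Take a field with $2q\le|\bF|<4q$ and two disjoint $q$-subsets of it. Index the matchings by these subsets, alternating between them from one pair of layers to the next. Let $\xi_e$ be the index of the matching that contains $e$. Then the edges at any node have distinct points $\xi_e$. Let $U$ be the space of polynomials of degree at most $14$, and put $\ell_{v,e}(p)=p(\xi_e)$. The set $\Lambda^\sigma_v$ is $U$ at inner nodes, $\{0\}$ on layer $-R$, and the single constant polynomial $\sigma$ on layer $R$.

\begin{theorem}\label{thm:layered}
A sparse $X$ exists, and the layered system on any sparse $X$ is $k$-consistent.
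\end{theorem}

This is the main step. A failure of consistency gives a way to add up the equations one at a time with at most $k$ nodes left uncancelled. Sparsity forces such a sum to spread outward from the middle layer, as in width lower bounds by expansion \cite{bw}. We find nested time intervals, each of which keeps one more shell of $O(\log k)$ layers occupied. After $k+1$ shells we have a contradiction.

The covering LP asks for a fractional labeling. When $\sigma=1$, the nonzero mass on the top layer shrinks only by a factor $1-14/q$ per layer unless extra cost is paid. It must vanish at the bottom layer, which raises the optimal value by a factor $1+\Omega(1/R)$.

\section{Conclusions}\label{sec:concl}

Among minor-closed pattern families, the hypothesis of the theorem of \cite{chen} is necessary, even for rough approximation of bipartite matching. For covering LPs, ordinary message passing has nearly the optimal depth among all the architectures considered here. Two quantitative questions remain. The bounds of Corollary~\ref{cor:rate} differ by a polylogarithmic factor. For perfect matchings in graphs on $N$ vertices, Theorem~\ref{thm:matching} gives only pathwidth $\Omega(\log N)$, and we do not know whether polylogarithmic pathwidth suffices.

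\appendix

\section{Separation Power of Pattern Counts}

The first lemma is the weighted form of a standard fact \cite{dvorak,dgr,grs}.

\begin{lemma}\label{lem:trees}
If two instances have the same counts for all trees of depth at most $L$, then every class of $\Pi_L$ has equally many vertices in both.
\end{lemma}

\begin{proof}
Fixing the image of the root turns a tree count into a vector indexed by the vertices of the disjoint union. Let $\mathcal A_t$ be the span of these vectors over trees of depth at most $t$. Gluing trees at their roots shows that $\mathcal A_t$ is closed under pointwise products. Attaching a new root shows that $M\mathcal A_t\subset\mathcal A_{t+1}$.

We claim that $\one_C\in\mathcal A_t$ for every $C\in\Pi_t$. This is clear for $t=0$. A class of $\Pi_{t+1}$ is a joint level set of the vectors $\one_C$ and $M\one_C$ with $C\in\Pi_t$. Its indicator is therefore a polynomial in these vectors, and lies in $\mathcal A_{t+1}$. By hypothesis, every vector in $\mathcal A_L$ has the same sum over the two instances.
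\end{proof}

\begin{lemma}\label{lem:ops}
The following hold for $0/1$ matrices.
\begin{itemize}[leftmargin=9mm]
\item[(i)] If $A\equiv_k\hat A$, then the Kronecker powers satisfy $A^{\otimes t}\equiv_k\hat A^{\otimes t}$.
\item[(ii)] If $B\equiv_{2k}\hat B$, then $\Match(B)\equiv_k\Match(\hat B)$ and $\Assign(B)\equiv_k\Assign(\hat B)$.
\end{itemize}
\end{lemma}

\begin{proof}
A homomorphism into $A^{\otimes t}$ that respects a declaration of rows and columns is a $t$-tuple of such homomorphisms into $A$. This proves (i).

In (ii), the vertices of the LP-graph are the rows, columns and $1$-entries of $B$. Features are constant on each of these three kinds. So it suffices to declare a kind for each vertex of a pattern $P$, and to count the homomorphisms that respect the declaration. We may assume that every edge of $P$ joins an entry to a row or a column, since otherwise the count is zero.

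Replace each entry vertex $g$ by an edge $g'g''$. Join the row neighbors of $g$ to $g'$ and its column neighbors to $g''$, and then contract these joining edges. The homomorphisms to be counted correspond bijectively to homomorphisms of the resulting graph into $B$ that respect rows and columns. The replacement at most doubles each bag, and contraction does not increase pathwidth. Hence the counts agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $P$ have a path decomposition with bags of size at most $k$. Prescribe a block for each vertex of $P$. It suffices to show that $A^0$ and $A^1$ receive equally many homomorphisms that respect the prescription.

A vertex sent to a block of a node $v$ is given the \emph{anchor} $v$. A vertex sent to a block of an edge is given one fixed end of that edge as its anchor. Let $S_t$ be the set of anchors in the $t$-th bag, and take valid labelings $s_t$ as in Definition~\ref{def:system}. The bags that contain a vertex $f$ are consecutive, so its anchor has the same label $s_f$ in all of them.

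We define a bijection from the block of $f$ in $A^0$ to its block in $A^1$. On a node block it is $p\mapsto p+s_f$. On a block of an edge $e$ with anchor $u$, it is $a\mapsto a+\ell_{u,e}(s_f)$. On a single element it is the identity.

Let $fg$ be an edge of $P$, with $f$ in a block of $v$, and $g$ in a block of $e\ni v$ with anchor $u$. Some bag contains both vertices. Hence $\ell_{v,e}(s_f)=\ell_{u,e}(s_g)$, either because $u=v$ or by validity. So the shifts preserve $\ell_{v,e}(p)-a$, and with it the matrix entry. For every other edge of $P$, the entry depends only on the blocks. The shifts therefore give a bijection between the two sets of homomorphisms.
\end{proof}

\section{Consistency of the Tree System}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Drop the restriction on the label of the root. We prove the following by induction on $h\ge0$: every sequence of sets of at most $h$ nodes has valid labelings, agreeing on consecutive overlaps, in which the root has output $1$ whenever it is present. For $h=0$ the sets are empty.

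Let $h\ge1$, and let $X_1,X_2,X_3$ be the subtrees below the root. Call a time $t$ \emph{full for $i$} if $|S_t\cap X_i|=h$. In that case $S_t\subset X_i$. At full times we give every present node the zero label.

Consider a maximal interval of times that are not full. At most two full times border it, so there is an index $j$ for which neither is full. Throughout the interval, label the root by the $j$-th unit vector, and label the two subtrees other than $X_j$ by zeros. In this interval $|S_t\cap X_j|\le h-1$. By induction, we can label $X_j$ so that its root has output $1$. All these labelings are valid, and they agree on consecutive overlaps inside the interval.

At a bordering full time, only nodes of a subtree other than $X_j$ are present. They have the zero label both at that time and inside the interval. So the labelings also agree across the borders.
\end{proof}

\section{Consistency of the Layered System}

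This section proves Theorem~\ref{thm:layered}, with the parameters \eqref{eq:params}.

\begin{lemma}\label{lem:sparse}
A sparse $X$ exists.
\end{lemma}

\begin{proof}
Choose all matchings independently and uniformly. Suppose a set $Y$ of $s$ nodes spans more than $2s$ edges. There are at most $qs$ pairs consisting of a node of $Y$ and a matching going up from it, and $2s+1$ of these pairs lead into $Y$. For given pairs, this has probability at most $(s/\omega)^{2s+1}$. So for $s\le2K$, a bad set of size $s$ exists with probability at most
\[
\big((2R+1)\omega\big)^s\left(\frac{qs^2}{\omega}\right)^{2s+1}\le\left(\frac{(2R+1)q^2s^4}{\omega}\right)^s\le3^{-s}.
\]
The sum over $s\ge1$ is less than $1$.
\end{proof}

From now on $X$ is sparse. For $\eta\in\bF^{E(X)}$ and an inner node $v$, define a linear form on $U$ by
\[
\partial_v\eta(p)=\sum_{e\text{ going down from }v}\eta_e\,p(\xi_e)-\sum_{e\text{ going up from }v}\eta_e\,p(\xi_e).
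\]
Call $v$ a \emph{defect} of $\eta$ if $\partial_v\eta\ne0$, and call $e$ a \emph{support edge} if $\eta_e\neq0$. A defect of $\eta-\eta'$ is a defect of $\eta$ or of $\eta'$.

Evaluations at up to $15$ distinct points are linearly independent on $U$. So an inner node that is not a defect meets either no support edge or at least $16$ of them. A \emph{window} is a union of consecutive inner layers.

\begin{lemma}\label{lem:expand}
Suppose a window contains at most $d$ defects of $\eta$ and exactly $\mu\le K$ support edges. Then at least $6\mu-16d$ support edges have exactly one end in the window.
\end{lemma}

\begin{proof}
Let $Y$ be the set of ends of the $\mu$ edges. Since $|Y|\le2K$, sparsity gives $|Y|\ge\mu/2$. So there are at least $16(\mu/2-d)$ incidences between $Y$ and support edges. Exactly $2\mu$ of them come from edges inside the window. Each of the others belongs to a different edge that leaves the window.
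\end{proof}

\begin{lemma}\label{lem:grow}
Suppose $\eta$ has a support edge between layers $j$ and $j+1$, and the layers $j-\rho,\dots,j+1+\rho$ are inner and free of defects. Then these layers contain at least $K$ support edges.
\end{lemma}

\begin{proof}
Start with the window formed by layers $j$ and $j+1$, and widen it $\rho$ times by one layer on each side. By Lemma~\ref{lem:expand} with $d=0$, each step multiplies the number of support edges by at least $7$, as long as that number is below $K$. Finally, $7^\rho\ge K$.
\end{proof}

\begin{lemma}\label{lem:dual}
If the layered system is not $k$-consistent, there are vectors $\lambda^0=0,\lambda^1,\dots,\lambda^Q$ in $\bF^{E(X)}$ such that:
\begin{itemize}[leftmargin=9mm]
\item[(i)] consecutive vectors differ in at most one coordinate;
\item[(ii)] each vector has at most $k$ defects;
\item[(iii)] $\lambda^Q$ has no defects and has a support edge between layers $0$ and $1$.
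\end{itemize}
\end{lemma}

\begin{proof}
Take a sequence $S_1,S_2,\dots$ that violates consistency. Introduce an unknown polynomial for each inner node $v$ and each maximal interval of times at which $v\in S_t$. Nodes on layers $-R$ and $R$ have the fixed labels $0$ and $1$. For each $t$ and each edge $e$ inside $S_t$, write the equation
\[
(\text{label of the upper end})(\xi_e)-(\text{label of the lower end})(\xi_e)=0 .
\]
These linear equations have no solution. So there are multipliers $\mu_{t,e}$ for which all unknowns cancel and the constant term does not.

Start from the zero vector and add each $\mu_{t,e}$ to coordinate $e$, one at a time and in order of $t$. This gives (i). While the terms of time $t$ are being added, consider an inner node $v\notin S_t$. Each interval of $v$ has been processed entirely or not at all, and each processed interval contributes zero to $\partial_v$. So all defects lie in $S_t$, which is (ii). At the end every interval has been processed, and there are no defects.

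The constant term is the sum of $\lambda^Q_e$ over the edges that meet layer $R$, so this sum is nonzero. Apply $\partial_v\lambda^Q=0$ to the constant polynomial $1$ and sum over a layer. This shows that the sum of $\lambda^Q_e$ is the same between any two consecutive layers, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
Existence is Lemma~\ref{lem:sparse}. Suppose the system is not $k$-consistent, and take the vectors of Lemma~\ref{lem:dual}. The \emph{level} of a node in layer $j$ is $|j|$. Let $\wt_r(\eta)$ be the number of support edges whose ends both have level at most $r$. Let the \emph{shell} $Z_i$ consist of the nodes with levels $i\tau+1,\dots,(i+1)\tau$. The shells $Z_1,\dots,Z_{k+1}$ are disjoint and inner.

We claim that for each $i=0,\dots,k+1$ there are indices $\alpha<\beta$ such that
\begin{equation}\label{eq:invariant}
\begin{aligned}
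&\wt_{(i+1)\tau}(\lambda^\beta-\lambda^\alpha)\ge K,\quad\text{and}\\
&\text{for } \alpha<t<\beta,\ \lambda^t\text{ has a defect in each of }Z_1,\dots,Z_i .
\end{aligned}
\end{equation}
The first line forces $\beta-\alpha\ge K\ge2$, so some $t$ lies strictly between $\alpha$ and $\beta$. For $i=k+1$, the vector $\lambda^t$ then has $k+1$ defects, which is a contradiction.

For $i=0$, take $\alpha=0$ and $\beta=Q$, and apply Lemma~\ref{lem:grow} with $j=0$.

Now assume \eqref{eq:invariant} for some $i\le k$, and put $r=(i+1)\tau$. As $t$ runs from $\alpha$ to $\beta$, the number $\wt_{r+\rho+1}(\lambda^t-\lambda^\alpha)$ starts at $0$, changes by at most $1$ per step, and ends at $K$ or more. Choose $\beta'\le\beta$ at which it equals $K$. The vector $\lambda^{\beta'}-\lambda^\alpha$ has at most $2k$ defects. By Lemma~\ref{lem:expand}, it has at least $6K-32k=2K$ support edges that join level $r+\rho+1$ to level $r+\rho+2$. Call the edges between these two levels \emph{central}.

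Let $t_1<\dots<t_s$ be the indices strictly between $\alpha$ and $\beta'$ at which $\lambda^t$ has no defect in $Z_{i+1}$. Put $t_0=\alpha$, $t_{s+1}=\beta'$, and
\[
\eta^l=\lambda^{t_{l+1}}-\lambda^{t_l}\qquad(0\le l\le s).
\]
Every pair $(t_l,t_{l+1})$ satisfies the second line of \eqref{eq:invariant} for $i+1$. It remains to find $l$ with $\wt_{r+\tau}(\eta^l)\ge K$. There are two cases.

Suppose first that some $\eta^l$ with $1\le l\le s-1$ has a central support edge. This vector has no defect in $Z_{i+1}$, whose levels are $r+1,\dots,r+2\rho+2$. Apply Lemma~\ref{lem:grow} on the side of layer $0$ that contains the edge. It gives $K$ support edges inside $Z_{i+1}$.

Otherwise, each of the $2K$ central support edges of $\lambda^{\beta'}-\lambda^\alpha=\sum_l\eta^l$ is a support edge of $\eta^0$ or of $\eta^s$. One of these two vectors then has at least $K$ of them. This completes the induction.
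\end{proof}

\section{Proof of Main Theorems}

We first build the two families of LPs, and then prove the upper bound and the corollaries.

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Take the tree system of height $h=2k$. Write $d(v)$ for the depth of a node and $e_v$ for the edge to its parent. For $\sigma\in\{0,1\}$, define a bipartite graph $B^\sigma$ as follows.
\begin{itemize}[leftmargin=*]
\item The left side has $3^{d(v)}$ copies of $(v,p)$, for each node $v$ and each $p\in\Lambda_v^\sigma$.
\item The right side has $3^{d(v)}$ copies of $(e_v,a)$, for each non-root node $v$ and each $a\in\bF_2$.
\item Every copy of $(v,p)$ is joined to every copy of $(e,a)$ if $e\ni v$ and $\ell_{v,e}(p)=a$.
\end{itemize}
The right side has $2\sum_{d=1}^h9^d=n$ vertices. The two left sides have equal size.

\emph{A matching for $\sigma=1$.} For each non-root node $v$, match the copies of $(v,0)$ to the copies of $(e_v,0)$. The root has no zero label. At each internal node $v$, send the labels $100,110,111$ to the first child, $010,011$ to the second, and $001,101$ to the third. A label sent to the child $u$ is adjacent to $(e_u,1)$. That value has $3\cdot3^{d(v)}$ copies, which is enough for three labels. So the whole left side can be matched.

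Add to both graphs the same number of extra left vertices, joined to all right vertices, so that each side has $n$ vertices. Then $B^1$ has a perfect matching. The two matrices form a gadget pair, so $B^0\equiv_{2k}B^1$ by Theorems~\ref{thm:transfer} and~\ref{thm:tree}.

\emph{An obstruction for $\sigma=0$.} Let $S$ be the set of all copies of zero labels, including the one at the root. Its neighborhood $S'$ consists of the copies of the values $(e_v,0)$. Hence $|S'|=|S|-1$.

\emph{Amplification.} Put $B=(B^1)^{\otimes t}$ and $\hat B=(B^0)^{\otimes t}$. Lemma~\ref{lem:ops} gives the three equivalences. The product of perfect matchings is a perfect matching, so $\nu(B)=N$. In $\hat B$, the left tuples with first coordinate in $S$ violate Hall's condition, so $\nu(\hat B)\le N-1$.

Let $\theta=(|S|-\frac12)/n$. If a left tuple has more than $\theta t$ coordinates in $S$, then each of its neighbors has more than $\theta t$ coordinates in $S'$. So the left tuples with at most $\theta t$ coordinates in $S$, together with the right tuples with more than $\theta t$ coordinates in $S'$, cover all edges of $\hat B$. By Hoeffding's inequality, each of these two sets has size at most $Ne^{-t/(2n^2)}=N^{1-\delta}$.
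\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Lemma~\ref{lem:trees} gives (i)$\Rightarrow$(ii), and Theorem~\ref{thm:chen} gives (ii)$\Rightarrow$(iii). Clearly (iii) implies both (iv) and (v).

Suppose (i) fails, so that $\calP$ omits a forest with $k$ vertices. No member of $\calP$ has this forest as a minor. By \cite{brst}, a graph that excludes a $k$-vertex forest as a minor has pathwidth at most $k-2$. So $\equiv_k$ implies $\equiv_\calP$, and Theorem~\ref{thm:matching} refutes both (iv) and (v).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:covering}]
Take the layered system on a sparse $X$. The problem $\Cov(A^\sigma)$ has a variable $x_{v,p}$ for each node $v$ and each $p\in\Lambda_v^\sigma$. Its constraints are
\begin{align}
\sum_px_{v,p}&\ge1\qquad\text{for each node }v,\label{eq:node}\\
\sum_{p:\,p(\xi_e)=a}x_{v,p}+\sum_{p:\,p(\xi_e)\ne a}x_{u,p}&\ge1\qquad\text{for each edge }e\text{ and each }a\in\bF,\label{eq:edge}
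\end{align}
where $v$ is the upper end of $e$ and $u$ is its lower end. No row is zero, because every edge has an inner end. The matrices form a gadget pair, so $A^0\equiv_kA^1$ by Theorems~\ref{thm:transfer} and~\ref{thm:layered}. By \eqref{eq:params}, they have at most $k^{C_1}$ rows and columns, for an absolute constant $C_1$.

For $\sigma=0$, put weight $1$ on each zero label. This satisfies \eqref{eq:edge} through $v$ if $a=0$, and through $u$ otherwise. It is optimal by \eqref{eq:node}. So the optimal value is $\omega(2R+1)$.

For $\sigma=1$, let $x$ be feasible. Let $m_j$ be its total weight on layer $j$, and $z_j$ its total weight on the nonzero labels of that layer, both divided by $\omega$. Then
\[
m_j\ge1,\qquad z_{-R}=0,\qquad z_R=m_R\ge1 .
\]
Average \eqref{eq:edge} with $a=0$ over the edges between layers $j-1$ and $j$. A nonzero label vanishes on at most $14$ of the $q$ edges going down from its node. A label with $p(\xi_e)\ne0$ is nonzero. With $\theta=1-14/q$, we obtain $(m_j-\theta z_j)+z_{j-1}\ge1$, that is,
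\[
\theta z_j\le z_{j-1}+(m_j-1).
\]
Multiply by $\theta^{j+R-1}$ and sum over $-R<j\le R$. This gives
\[
\sum_j(m_j-1)\ \ge\ \theta^{2R}z_R\ \ge\ 1-\frac{28R}{q}=\frac12 .
\]
So the optimal value is at least $\omega(2R+\frac32)$. The ratio of the two optimal values is at least
\[
1+\frac1{4R+2}\ \ge\ 2^{1/(C_2k\log k)}
\]
for an absolute constant $C_2$.

Optimal values of covering LPs multiply under Kronecker products, because the product of primal solutions and the product of dual solutions are both feasible. For $N\ge k^{C_1}$, take
\[
t=\left\lfloor\frac{\log N}{C_1\log k}\right\rfloor\ge\frac{\log N}{2C_1\log k},\qquad A=(A^0)^{\otimes t},\qquad\hat A=(A^1)^{\otimes t}.
\]
Lemma~\ref{lem:ops}(i) completes the proof, with $C=\max\{C_1,2C_1C_2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $r=\lceil\log N\rceil$, $T=\lceil6r^2/\epsilon\rceil$ and $L=2(T+r)$. Let $y\ge0$ be an optimal dual solution for $A$, so that $A^\top y\le\one$ and $\one^\top y=Y:=\obj(\Cov(A))$. We construct a nearly optimal dual solution that is constant on the classes of $\Pi_{L-1}$.

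Restrict all classes to the first instance, and write $C_t(v)$ for the class of $v$ in $\Pi_t$. For $1\le i\le T+r$, let $y^i$ be obtained by averaging $y$ on the classes of $\Pi_{2i-1}$. Define, coordinatewise,
\[
z^i=\min\{y^i,\dots,y^{i+r-1}\}\quad(1\le i\le T),\qquad z=\frac1T\sum_{i=1}^Tz^i .
\]

\emph{Constraints.} For a class $C\in\Pi_{2i-2}$ of columns, $A\one_C$ is constant on the classes of $\Pi_{2i-1}$. Hence $\one_C^\top A^\top y^i=\one_C^\top A^\top y\le|C|$. The vector $A^\top y^i$ is nonnegative and constant on the classes of $\Pi_{2i}$. So for each column $w$,
\[
(A^\top y^i)_w\le\gamma_i:=\frac{|C_{2i-2}(w)|}{|C_{2i}(w)|}.
\]
The numbers $\gamma_i$ are at least $1$, and their product is at most $2^r$. So among any $r$ of them, one is at most $2$. It follows that $(A^\top z^i)_w\le\min\{2,\gamma_i\}\le1+\log\gamma_i$. Averaging gives $A^\top z\le(1+r/T)\one$.

\emph{Objective.} We use the usual smaller-half argument of partition refinement. For a row $u$, put $g_i(u)=\log\big(|C_{2i-1}(u)|/|C_{2i+1}(u)|\big)$, so that $\sum_ig_i(u)\le r$. Let $C\in\Pi_{2i-1}$ be a class of rows, let $C^*$ be a largest class of $\Pi_{2i+1}$ inside it, and put $C'=C\setminus C^*$. The vector $y^i-y^{i+1}$ sums to zero on $C$ and is constant on $C^*$. Therefore
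\begin{align*}
\sum_{u\in C}(y^i_u-y^{i+1}_u)_+&\le\sum_{u\in C'}|y^i_u-y^{i+1}_u|\\
&\le\frac{|C'|}{|C|}\sum_{u\in C}y_u+\sum_{u\in C'}y_u\ \le\ 2\sum_{u\in C}y_u\,g_i(u).
\end{align*}
The last step uses $g_i\ge|C'|/|C|$ on $C$ and $g_i\ge1$ on $C'$. Summing over $C$ and $i$ gives $\sum_i\one^\top(y^i-y^{i+1})_+\le2rY$. Since $z^i\ge y^i-\sum_{l=i}^{i+r-2}(y^l-y^{l+1})_+$, we obtain $\one^\top z\ge(1-2r^2/T)Y$.

\emph{Transfer.} The vector $z/(1+r/T)$ is dual feasible for $A$. Its value is at least $Y(1-\epsilon/3)/(1+\epsilon/6)\ge Y/(1+\epsilon)$. Copy it to the second instance class by class. Its constraint values are constant on the classes of $\Pi_L$, and by Lemma~\ref{lem:trees} these classes have equal sizes in the two instances. So the copy is dual feasible for $\hat A$ and has the same value. Exchanging $A$ and $\hat A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
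The root-to-leaf paths of a tree of depth $L$, in depth-first order, form a path decomposition with bags of size at most $L+1$. So the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, let $C$ be the constant of Theorem~\ref{thm:covering}. Put $c=1/(2C)$, $J=\epsilon^{-1}\log N$ and $k=\lfloor J/(2C\log^2J)\rfloor$. For large $N$, we have $2\le k\le J\le N^{1/C}$. The theorem then gives $\equiv_k$-equivalent instances whose values differ by a factor of at least $2^{2\epsilon}>1+\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:networks}]
An LP-graph with a $0/1$ matrix is a vertex-colored graph. If $r$ rounds of the $p$-dimensional WL test distinguish two such graphs, then so does a sentence of counting logic of quantifier rank at most $p+r$ \cite{cfi,gln}. By the main theorem of \cite{grohe}, some vertex-colored pattern of tree-depth at most $p+r$ then has different counts. Such a pattern has pathwidth less than $p+r$.

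For a matrix network, fix the two inputs. Only finitely many entries and eigenvalues occur in the two runs. By interpolation, we may replace all spectral and entrywise functions by polynomials.

A pattern with two roots, possibly equal, defines a matrix by fixing the images of the roots. We claim that every matrix after $i$ layers is a linear combination of such matrices, with the same coefficients for both inputs. We also claim that the patterns have decompositions with bags of size at most $2i+2$, in which the first root lies in the first bag and the second root in the last bag. This holds for the initial matrices and for the identity.

A matrix product glues two patterns in series, and we concatenate their decompositions. Transposition reverses a decomposition. Neither operation enlarges a bag. An entrywise product of any number of factors glues the patterns at both roots. In that case we add both roots to all bags and then concatenate, which enlarges the bags by at most $2$. Parallel edges can be merged because $M$ has $0/1$ entries, and a loop makes the count zero. This proves the claim.

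The final entry sums are therefore linear combinations of counts of patterns of pathwidth less than $2r+2$, and the outputs agree. Statements (i) and (ii) now follow from the definition of $\kappa$ and from Theorem~\ref{thm:matching}.
\end{proof}

\end{document}
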